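# RankSAM: Parameter-Agnostic Sharpness-Aware Minimization with Oracle Test Error on Analytic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive versions of Sharpness-Aware Minimization (SAM) converge for any perturbation radius and learning rate. The radius, however, is tuned for test error, which a convergence theorem does not control. We propose RankSAM, which perturbs each example by a damped inverse of the accumulated gradient second moment. For every real-analytic network trained on a noisy teacher, and for every radius, we prove that each approximate fixed point that fits the teacher has a gap in its Fisher spectrum. It predicts, up to $o(n^{-1/2})$, like a regular estimator with as many parameters as there are eigenvalues above the gap. At any depth and width, and for almost every teacher in a smaller architecture, a warm-started version attains the asymptotic test error of an oracle that knows that architecture, including the constant. For deep linear networks and gated two-layer networks, every fixed point that fits the teacher does so. In contrast, the first-order objectives of SAM and LightSAM can have almost all the excess risk of unregularized training, however their radius is tuned.

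## I. Introduction

Sharpness-Aware Minimization [2] takes gradients at perturbed weights in order to favor flat minima. It has a perturbation radius $\rho$ and a learning rate $\eta$, both expensive to tune. Cheng et al. [1] proposed LightSAM, which normalizes both steps by accumulated squared gradients. They proved that its AdaGrad-type versions make the training gradient small for every $(\rho,\eta)$.

Training without any perturbation has the same guarantee. The purpose of tuning $\rho$ is to balance two effects on the test error: a small radius lets redundant parameters fit the noise, and a large radius biases the useful ones. This leads to the following question.

> *Can the test error of SAM be both parameter-agnostic and optimal?*

We take an oracle as the benchmark. Suppose that the data come from a teacher with $k$ effective parameters and noise variance $\sigma^2$. An oracle that knows the teacher's architecture has excess risk asymptotic to $\sigma^2\chi^2_k/(2n)$ with $n$ samples. A larger student represents the teacher on a singular set of weights, where the Fisher matrix changes rank and classical asymptotic theory fails [16], [17].

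We show that the normalization of [1] can be modified to reach this benchmark. Let $s_i$ be the gradient of example $i$ and let $U=\sum_i s_is_i^\top$. RankSAM uses the perturbation

$$w_i=x+\rho\,\lambda(\lambda^2I+U)^{-1}s_i,\qquad \lambda=\ln n .$$

The contributions are as follows.

- For every analytic network and every $\rho>0$, we determine the asymptotic prediction of **all** approximate fixed points that fit the teacher (Theorem 1). We assume nothing about the singularities, and no local minimality. From a pretrained model with small constant error, such a point is reached in $O(n^2)$ steps for every $\eta>0$ (Theorem 2).
- For every analytic network and almost every teacher in any embedded architecture, a version with random initialization and warm starts matches the oracle (Theorem 3). To first order, its predictor does not depend on $\rho$, $\eta$ or the student's size.
- For deep linear networks and gated two-layer tanh networks, every fixed point that fits the teacher matches the oracle (Theorem 4).
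- No radius gives this property to the first-order objectives of SAM or LightSAM (Theorem 5). We also identify exactly the sequences $\lambda$ for which Theorem 1 holds (Proposition 1).

## II. Related Work

### A. Sharpness-Aware Minimization

To first order, per-example SAM penalizes per-example gradient norms; its implicit bias is studied in [3], [4]. Ahn et al. [5] bound the cost of finding flat minima under a local Polyak–Łojasiewicz condition, which excludes the singular points considered here. Fisher SAM [6] introduced inverse-Fisher preconditioning of the perturbation, with a diagonal approximation and a tuned radius.

The implicit penalty of RankSAM is a log-determinant. This measure of flatness goes back to [7], [8] and appears in SAM in [10]. Jia and Su [9] derive a PAC-Bayes bound from it at isolated minima with nonsingular Fisher matrix. Its use as a surrogate for rank is due to Fazel et al. [11]. Our contribution is the scaling and the analysis at singular points.

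### B. Adaptive and Parameter-Agnostic Optimization

The matrix $U$ is the accumulator of full-matrix AdaGrad [12]. Convergence without knowledge of problem constants is proved for AdaGrad in [13], for normalized momentum and backtracking in [14], and for SAM in [1]. Polyak-type step sizes for SAM are studied in [15]. These guarantees concern the training objective.

### C. Estimation in Singular Models

Maximum likelihood and Bayesian prediction have nonstandard asymptotics in singular models [16], [17]. The decay of Fisher eigenvalues near a singularity is studied in [18]. The oracle property was developed for sparse regression [19], [20], with a low-rank counterpart in [21]. For neural networks, information criteria [22] and the adaptive group Lasso [23] consistently select the width of one hidden layer. Dinh and Ho [24] use Łojasiewicz inequalities to select input features of analytic networks. These network results concern global minimizers of penalties built for a known grouping of the weights. We know of no earlier efficiency theorem for all fitted stationary points of an arbitrary analytic network.

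**Table I. Comparison with the closest works.**

| Work | Models | Points covered | Guarantee |
|---|---|---|---|
| LightSAM [1] | smooth | iterates | small training gradient |
| Jia and Su [9] | nonsingular Fisher matrix | isolated minima | PAC-Bayes bound |
| Zou [20] | sparse linear | global minimizer | oracle efficiency |
| Ho and Dinh [23] | one hidden layer | global minimizer | consistent width |
| Theorem 1 | all analytic | all fitted fixed points | exact first-order expansion |
| Theorem 3 | all analytic | algorithm output | oracle efficiency |

## III. Methodology

### A. Problem Setup

The examples $\xi_i=(z_i,y_i)$, $i\le n$, are independent copies of $\xi=(z,y)$. A network $\phi(x,z)$ with weights $x\in\mathbb R^d$ has losses

$$f(x,\xi)=\ell(\phi(x,z),y),\qquad f_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i).$$

**Assumption 1 (Analytic network).** The support $\mathcal Z\subset\mathbb R^q$ of $z$ is compact and semialgebraic, and $\phi$ is real analytic on a neighborhood of $\mathbb R^d\times\mathcal Z$.

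**Assumption 2 (Loss).** The function $\ell(\cdot,y)$ is nonnegative and $C^3$. On each bounded interval, uniformly in $y$, it and its first three derivatives are bounded, and $\ell''$ is bounded below by a positive constant.

**Assumption 3 (Noisy teacher).** For a given $B>0$, there is $\phi^*=\phi(x^\circ,\cdot)$ with $\|x^\circ\|\le B$ such that $e=-\ell'(\phi^*(z),y)$ satisfies $\mathbb E[e|z]=0$ and $\mathbb E[e^2|z]\ge c>0$.

These assumptions allow tanh, GELU and softmax-attention networks of any depth, with inputs on a ball, sphere, cube or finite set. They cover the square loss with bounded noise and the logistic loss.

**Notations.** Continuous functions on $\mathcal Z$ carry the inner product $\langle h,h'\rangle=\mathbb E[\ell''(\phi^*(z),y)h(z)h'(z)]$ and its norm $\|h\|$. Put

$$\Delta(x)=\phi(x,\cdot)-\phi^*,\qquad J(x)v=v^\top\nabla_x\phi(x,\cdot),\qquad T(x)=\operatorname{range}J(x).$$

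The excess risk $\mathcal E(x)=\mathbb E f(x,\xi)-\mathbb Ef(x^\circ,\xi)$ vanishes exactly when $\Delta(x)=0$. On bounded sets, $\mathcal E=\frac12\|\Delta\|^2(1+O(\|\Delta\|_\infty))$.

Let $\nu(h)=\frac1n\sum_ie_ih(z_i)$. For a finite-dimensional function space $T$, define $\hat h_T\in T$ by

$$\langle\hat h_T,h\rangle=\nu(h)\qquad\text{for all }h\in T.$$

This is the classical first-order error of empirical risk minimization in a regular model with tangent space $T$.

### B. RankSAM-I (Fine-Tuning)

Fix any sequence $\lambda=\lambda_n$ such that

$$\lambda\to\infty,\qquad \ln\lambda=o(\ln n).\tag{1}$$

The default is $\lambda=\ln n$. We keep the weights bounded with $\Omega(x)=(\|x\|^2-B^2)_+^3$, which vanishes on the ball of radius $B$, and write $F=\mathcal E+\Omega$. Define

$$s_i=\nabla f(x,\xi_i),\qquad U(x)=\sum_is_is_i^\top,\qquad w_i=x+\rho\lambda(\lambda^2I+U)^{-1}s_i,$$

$$g(x)=\frac1n\sum_i\nabla f(w_i,\xi_i)+\nabla\Omega(x).\tag{2}$$

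For $U\succ0$ we have $\int_0^\infty\lambda(\lambda^2I+U)^{-1}\frac{d\lambda}{\lambda}=\frac\pi2U^{-1/2}$. RankSAM therefore keeps a single scale of the AdaGrad normalization. Up to $O(1/n)$, the field $g$ is the gradient of

$$\Phi=f_n+\Omega+\kappa\Psi,\qquad \kappa=\frac{\rho\lambda}{n},\qquad \Psi=\frac12\ln\det\Big(I+\frac{U}{\lambda^2}\Big).$$

We call $x$ a **fixed point** if $\|g(x)\|\le\sqrt\lambda/n$. Its **observed rank** $r(x)$ is the number of eigenvalues of $U(x)$ above $\lambda^2$.

> **Algorithm 1: RankSAM-I**
>
> **Require:** initial weights $x$, radius $\rho>0$, learning rate $\eta>0$.
> 1. Compute $g=g(x)$ by (2).
> 2. If $\|g\|\le\sqrt\lambda/n$, return $x$.
> 3. If $\Phi(x-\eta g)\le\Phi(x)-\frac\eta4\|g\|^2$, set $x\leftarrow x-\eta g$. Otherwise set $\eta\leftarrow\eta/2$.
> 4. Go to line 1.

Line 3 is the standard Armijo rule.

**Technical Challenge.** The loss may vanish to any order along redundant directions, and the null space of $U(x)$ rotates and changes dimension with $x$. The penalty must suppress all these directions while biasing the others by only $o(n^{-1/2})$. An arbitrary fixed point also offers no comparison of objective values, so we have only the stationarity equation to work with.

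**Theorem 1.** *Under Assumptions 1–3 and (1), there is $\gamma>0$ with the following property. For every $\rho>0$ there are $c,C>0$ and $\delta_n\to0$ such that, for large $n$, the following holds with probability at least $1-Ce^{-c\sqrt\lambda}$.*

*For every fixed point $x$ with $F(x)\le\gamma$, there is $\bar x$ with $\phi(\bar x,\cdot)=\phi^*$, $\|x-\bar x\|\le\delta_n$ and $\dim T(\bar x)=r(x)$, and:*

*(i) $U(x)$ has $r(x)$ eigenvalues above $cn$, and the others are at most $\delta_n\lambda^2$;*

*(ii) the predictor satisfies*

$$\big\|\phi(x,\cdot)-\phi^*-\hat h_{T(\bar x)}\big\|\le\frac{\delta_n}{\sqrt n}.$$

**Theorem 2.** *Fix any $\rho,\eta>0$. For large $n$, on the event of Theorem 1, Algorithm 1 started at any $x_0$ with $F(x_0)\le\gamma/2$ stops after $O(n^2)$ iterations. Its output is a fixed point $x$ with $F(x)\le\gamma$.*

**Remark 1.** The threshold $\gamma$ does not depend on $n$, $\rho$ or $\eta$, and $x_0$ may depend on the sample. Theorem 1 applies to any base optimizer that reaches such a fixed point, even a saddle point of $\Phi$.

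*Proof Sketch.* Follow an analytic curve $x(u)$ into a representation of the teacher and take $v=ux'(u)$. This is the device behind the Bochnak–Łojasiewicz inequality [25]. Moving along $-v$ shrinks $\Delta$ at a relative rate of at least one. We show that it also shrinks *every vanishing singular value* of $J$ at a relative rate of at least one, to leading order. Curve selection then provides such a direction at every nearby point (Lemma 3).

Testing stationarity in this direction gives

$$\frac12\|\Delta\|^2+\kappa\sum_{j\ \text{vanishing}}\frac{u_j}{\lambda^2+u_j}\le o(\kappa),$$

where the $u_j$ are the eigenvalues of $U$. The noise contributes only $o(\kappa)$ because $\lambda\to\infty$. This proves the gap.

The gap makes the gradient of the penalty $o(n^{-1/2})$, so the surviving directions have negligible bias. The part of $\Delta$ outside their span is $O((\lambda/\sqrt n)^{1+c})$ for an exponent $c>0$ that depends on the architecture (Lemma 4). By (1), this is $o(n^{-1/2})$ whatever $c$ is. Appendix B gives the full proof.

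### C. RankSAM-II (Training from Scratch)

Let $\psi(\theta,z)$, $\theta\in\mathbb R^p$, be another network satisfying Assumption 1. It is **embedded** in $\phi$ if for every $\theta$ there is $x^\circ$ with

$$\phi(x^\circ,\cdot)=\psi(\theta,\cdot),\qquad T(x^\circ)=T^\circ:=\operatorname{span}\{\partial_{\theta_j}\psi(\theta,\cdot):j\le p\}.$$

For example, a multilayer perceptron with biases is embedded in every wider one of the same depth, by padding with zeros. Derivatives with respect to the incoming weights and biases of padded units vanish. Those with respect to their outgoing weights are multiples of bias derivatives.

An estimator $\hat x$ is **oracle-efficient** if $\sqrt n\,\|\Delta(\hat x)-\hat h_{T^\circ}\|\to0$ in probability. The next algorithm is not told $\psi$.

> **Algorithm 2: RankSAM-II**
>
> **Require:** radius $\rho>0$, learning rate $\eta>0$.
> 1. Put $n_j=\lceil2^{-j}n\rceil$, and let $j_0$ be the largest index with $n_{j_0}\ge\ln n$. Stage $j$ uses the first $n_j$ examples and $\lambda=\ln n_j$.
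> 2. Draw $n$ independent uniform points from the ball of radius $B$. Let $x$ be the one with the smallest $\Phi$ at stage $j_0$.
> 3. For $j=j_0,\dots,0$, replace $x$ by the output of Algorithm 1 at stage $j$, started at $x$.
> 4. Return $x$.

**Theorem 3.** *Let $\psi$ be embedded in $\phi$. For Lebesgue-almost every $\theta$, the following holds whenever Assumptions 1–3 hold with the corresponding $x^\circ$. For all $\rho,\eta>0$, Algorithm 2 is oracle-efficient, and it takes $O(n^2)$ iterations with probability tending to one.*

The proof shows that the minimal rank is found at the first stage and is preserved each time the sample doubles.

**Corollary 1.** *Suppose also that $\mathbb E[e^2|z]=\sigma^2\,\mathbb E[\ell''(\phi^*(z),y)|z]$, as in homoscedastic regression or, with $\sigma=1$, in logistic regression. Let $k=\dim T^\circ\le p$. Then the output $\hat x$ satisfies*

$$2n\,\mathcal E(\hat x)\ \xrightarrow{\ d\ }\ \sigma^2\chi^2_k .$$

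*Proof.* For an orthonormal basis $(h_j)$ of $T^\circ$, oracle efficiency gives $2n\mathcal E(\hat x)=\sum_jn\nu(h_j)^2+o_P(1)$. Apply the central limit theorem. ∎

### D. Networks on Which Every Fitted Fixed Point Is Efficient

For the following two families, the search in Algorithm 2 is unnecessary.

**(a) Deep linear networks.** Here $\phi(x,z)=\operatorname{tr}(z^\top W_H\cdots W_1)$ with any depth $H\ge2$ and any hidden widths, and $\mathcal Z$ spans $\mathbb R^{d_H\times d_0}$. The teacher is a matrix $\Theta$ of rank $s\ge1$. Let $T^\circ$ consist of the functions given by the matrices $X\Theta+\Theta X'$, for arbitrary square $X,X'$. Its dimension is $s(d_0+d_H-s)$.

**(b) Gated two-layer networks.** Here $\phi(x,z)=\sum_{j=1}^ma_jb_j\tanh(\omega_j^\top z)$ with any width $m$, and $\mathcal Z$ has nonempty interior. The teacher is $\sum_{l=1}^s\alpha_l\tanh(\omega_l^{\circ\top}z)$, where $\alpha_l\ne0$ and the $\omega_l^\circ$ are nonzero and distinct up to sign. Let $T^\circ$ be spanned by its $s(q+1)$ partial derivatives in $(\alpha,\omega^\circ)$.

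**Theorem 4.** *In cases (a) and (b), Theorem 1 holds with $T(\bar x)=T^\circ$. Hence, for all $\rho,\eta>0$, Algorithm 1 is oracle-efficient from every $x_0$ with $F(x_0)\le\gamma/2$.*

**Discussion.** All results are asymptotic in $n$ for a fixed network, teacher and $(\rho,\eta)$, and the constants are not explicit. In particular, the search in Algorithm 2 may need $n$ at least exponential in $d$ before its guarantee applies. As with other oracle properties, the convergence is not uniform over teachers [26].

The algorithms need some upper bound $B$, full-batch gradients and a $d\times d$ linear solve. ReLU networks and misspecified teachers are not covered. For an arbitrary fixed point of an arbitrary network, $T(\bar x)$ may be larger than $T^\circ$ and may depend on the sample.

## IV. Separations

### A. Tuning SAM or LightSAM Does Not Suffice

To first order in the perturbation, per-example SAM, LightSAM-I and coordinate-wise LightSAM add multiples of the gradients of

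$$R_0=\frac1n\sum_i\|s_i\|,\qquad R_1=\sqrt{\operatorname{tr}U/n},\qquad R_2=\sum_l\sqrt{U_{ll}/n},$$

respectively, when the accumulators are replaced by training-set second moments. The next result concerns these objectives.

Let $z$ be uniform on $\{\pm1\}^d$, $d\ge2$. Let $y=z_1+e$ with an independent uniform sign $e$, and let $\ell(t,y)=\frac12(t-y)^2$. Take $\phi(x,z)=\sum_j(Ox)_j^3z_j$, where $O$ is orthogonal with first row $d^{-1/2}(1,\dots,1)$. The teacher has a unique representation, with tangent space $\operatorname{span}\{z_1\}$. By Theorem 1, the fitted fixed points of RankSAM satisfy $2n\mathcal E\to\chi_1^2$ in distribution for every $\rho>0$.

**Theorem 5.** *In this model, let $R\in\{R_0,R_1,R_2\}$, and let $\rho_n\ge0$ be any radius, possibly chosen using the data and the teacher. If $x_n$ minimizes $f_n+\rho_nR$, then for every $t>0$,*

$$\limsup_n\ \mathbb P\big(2n\mathcal E(x_n)\le t\big)\le\mathbb P(\chi^2_{d-1}\le t).$$

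Unregularized training has the limit $\chi^2_d$. The best radius thus saves at most one degree of freedom, while RankSAM saves $d-1$.

### B. The Range of Damping Is Exact

**Proposition 1.** *If a positive sequence $\lambda$ violates either condition in (1), then for every $\rho>0$ there is a problem satisfying Assumptions 1–3 on which the conclusion of Theorem 1(ii) fails with probability not tending to zero.*

## V. Conclusion

A damped, adaptive perturbation makes the first-order test error of SAM independent of its radius and learning rate. On any analytic network, each fitted fixed point behaves like a regular model whose dimension can be read from the gradient accumulator. With warm starts, that model is the teacher's own for almost every teacher. Explicit finite-sample bounds and a mini-batch implementation remain open.

## Appendix A. Useful Facts and Inequalities

Constants $c,C>0$ may depend on the problem and on $(\rho,\eta)$, but not on $n$. We write $D_v$ for the derivative in direction $v$, and $G=J^*J$ for the Gram matrix of $J$. Its eigenvalues are $\sigma_1^2\ge\dots\ge\sigma_d^2$. Put

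$$\varepsilon=\lambda^{1/4}/\sqrt n,\qquad P=U(\lambda^2I+U)^{-1},$$

so that $\varepsilon^2=o(\kappa)$ and $0\preceq P\preceq I$. Let $K$ be a closed ball whose interior contains every $x$ with $\Omega(x)\le2+\sup\{f(x',\xi):\Omega(x')\le1\}$.

"Definable" means globally subanalytic. We use the following published facts; the first four are in [27].

- **(F1)** Analytic functions restricted to compact semialgebraic sets are definable. So is every set described from definable objects by polynomial inequalities, Boolean operations and real quantifiers.
- **(F2)** If $p$ lies in the closure of a definable set, there is a curve, analytic near $u=0$, that equals $p$ at $0$ and lies in the set for small $u>0$.
- **(F3)** A definable function that tends to $0$ as $t\downarrow0$ is $O(t^c)$ for some $c>0$.
- **(F4)** For each finite $m$, a definable set is a finite union of $C^m$ manifolds.
- **(F5)** A definable family of sets has finite VC dimension [28].
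- **(F6)** A real symmetric matrix depending analytically on one real variable has, locally, an analytic orthonormal eigenbasis (Rellich; see [29, §II.6]).

By compactness of $\mathcal Z$ and Cauchy's estimates, $x\mapsto\phi(x,\cdot)$ is analytic as a map into $C(\mathcal Z)$. Inner products among $\Delta$ and its derivatives are therefore analytic in $x$. By (F1), all sets to which we apply (F2) below are definable.

Let $\mathcal H$ consist of all linear combinations of $\Delta(x)$ and its first and second partial derivatives, taken at a common point $x\in K$.

**Lemma 1.** $\|h\|_\infty\le C\|h\|$ *for all* $h\in\mathcal H$.

*Proof.* Up to scaling, $\mathcal H$ is parameterized by $x\in K$ and a unit coefficient vector $\beta$. If the claim fails, the set $\{(x,\beta,t):t>0,\ \|h\|<t\|h\|_\infty\}$ has a closure point with $t=0$.

Along a curve from (F2), $h=u^m(h_0+O(u))$ in $C(\mathcal Z)$ with $h_0\ne0$. Since $\mathcal Z$ is the support of $z$, we have $\|h_0\|>0$. Thus $\|h\|/\|h\|_\infty$ has a positive limit, which contradicts $t\to0$. ∎

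**Lemma 2.** *There is an event $\mathcal A_n$ of probability at least $1-Ce^{-c\sqrt\lambda}$ on which, for all $h,h'\in\mathcal H$, $x\in K$ and $\tau\in\{e^2,\ell''(\phi^*(z),y)\}$,*

$$|\nu(h)|\le\varepsilon\|h\|,\qquad\Big|\frac1n\sum_i\tau_ih(z_i)h'(z_i)-\mathbb E[\tau hh']\Big|\le\varepsilon\|h\|\|h'\|,$$

$$|f_n(x)-\mathbb Ef(x,\xi)|+\|\nabla f_n(x)-\nabla\mathcal E(x)\|\le\varepsilon.$$

*Proof.* By homogeneity, take $\|h\|,\|h'\|\le1$. By Lemma 1 and (F5), these functions and their products form uniformly bounded VC-subgraph classes. They have polynomial uniform covering numbers [30, Thm. 2.6.7], also after multiplication by the bounded variable $e$ or $\tau$. So do the classes in the last display, which are bounded and Lipschitz in $x$.

Each supremum therefore has expectation $O(n^{-1/2})$ [30, Thm. 2.14.1]. Since $n\varepsilon^2=\sqrt\lambda$, the bounded-differences inequality gives the claim. ∎

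For the next two lemmas, fix $x^*$ with $F(x^*)=0$ and let $r=\operatorname{rank}J(x^*)$. Choose a closed ball $N\subset K$ around $x^*$ on which the $r$ largest eigenvalues of $G$ are separated from zero and from the others. Let $Q(x)$ be the spectral projector of $G(x)$ onto the other $d-r$ eigenvalues. Put

$$\zeta(x)=\|\Delta(x)\|+\|J(x)Q(x)\|,\qquad Y=\{x\in N:\zeta(x)=0\}.$$

Every point of $Y$ represents the teacher and has $\operatorname{rank}J=r$.

**Lemma 3.** *For each $\delta>0$ there are $\bar a<\infty$ and a neighborhood of $x^*$ with the following property. At each of its points there exist $v\in\mathbb R^d$, $a\in[1,\bar a]$, a symmetric matrix $M\succeq Q$ and a matrix $E$ such that*

$$\|v\|\le\delta,\qquad\|E\|\le\delta,\qquad D_v\Omega\ge\Omega,\qquad\|Jv-a\Delta\|\le\delta\|\Delta\|,\tag{3}$$

$$\|(D_vJ)b-J(M+E)b\|\le\delta\|Jb\|\quad\text{for all }b\in\mathbb R^d.\tag{4}$$

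*Proof.* Consider the definable set of pairs $(x,t)\in N\times(0,1]$ for which no such objects exist with $a\le1/t$. It suffices to show that $(x^*,0)$ is not in its closure. Otherwise (F2) gives an analytic curve $(x(u),t(u))$ in this set, tending to $(x^*,0)$. We construct the objects along this curve for small $u>0$, with $a$ constant, which is a contradiction.

Take $v=ux'(u)=O(u)$, so that $D_v=u\,d/du$ along the curve. Let $a\ge1$ be the order of vanishing of $\Delta(x(u))$, with $a=1$ if it vanishes identically. Then

$$\|Jv-a\Delta\|=O(u)\|\Delta\|.\tag{5}$$

For small $u>0$, $\Omega(x(u))$ is either zero or equal to a positive analytic function that vanishes to order at least three at $0$. Hence $D_v\Omega\ge\Omega$.

By (F6), $G(x(u))$ has an analytic orthogonal matrix of eigenvectors $V=(V_1,\dots,V_d)$. The functions $h_j(u)=J(x(u))V_j(u)$ are analytic in $u$ and mutually orthogonal. Let $m_j$ be the order of $h_j$ at $0$, with $m_j=1$ if $h_j\equiv0$. Exactly $r$ of the orders are zero, and for small $u$ the remaining $V_j$ span the range of $Q$. Thus

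$$M:=V\operatorname{diag}(m_j)V^\top\succeq Q,\qquad E:=-uV'V^\top=O(u).$$

Since $uh_j'=(D_vJ)V_j+uJV_j'$, we have

$$\|(D_vJ)V_j-J(M+E)V_j\|=\|uh_j'-m_jh_j\|=O(u)\|h_j\|.$$

For $b=\sum_jb_jV_j$, orthogonality gives $\sum_j|b_j|\|h_j\|\le\sqrt d\,\|Jb\|$. So (3) and (4) hold for small $u$. ∎

**Lemma 4.** *There are $c,C>0$ such that, on $N$,*

$$\operatorname{dist}(x,Y)\le C\zeta^c,\qquad\operatorname{dist}\big(\Delta,\operatorname{range}J(I-Q)\big)\le C\zeta^{1+c}.$$

*Proof.* By compactness, $\sup\{\operatorname{dist}(x,Y):\zeta(x)\le t\}\to0$ as $t\downarrow0$. The first bound follows from (F3).

Where $\zeta>0$, let $\pi(x)\le1$ be the second distance divided by $\zeta(x)$. By (F3), it suffices to show that $\pi\to0$ uniformly as $\zeta\to0$. If not, (F2) gives an analytic curve tending to a point of $Y$ on which $\zeta>0$ and $\pi$ is bounded away from zero.

Estimate (5) holds along this curve, and $\|JQv\|=O(u)\zeta$. Hence $\|a\Delta-J(I-Q)v\|=O(u)\zeta$. This gives $\pi=O(u)$, a contradiction. ∎

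**Lemma 5.** *On $\mathcal A_n$, for large $n$ and all $x\in K$ with $\|\Delta\|$ small enough,*

$$cnG\preceq U\preceq CnG,\tag{6}$$

$$D_vf_n=\langle\Delta,Jv\rangle-\nu(Jv)+O\big((\varepsilon+\|\Delta\|)\|\Delta\|\|Jv\|\big).\tag{7}$$

*If a matrix $A$ satisfies $\|(D_vJ)b-JAb\|\le\delta\|Jb\|$ for all $b$, then*

$$|D_v\Psi-\operatorname{tr}(PA)|\le C(\delta+\|Jv\|),\tag{8}$$

*where $C$ does not depend on $v$, $A$ or $\delta$.*

*Proof.* Write $\ell_i'$ and $\ell_i''$ for the derivatives of $\ell$ at $(\phi(x,z_i),y_i)$. Then $b^\top s_i=\ell_i'\,(Jb)(z_i)$. Taylor's formula and Lemma 1 give

$$\ell_i'=-e_i+\ell''(\phi^*(z_i),y_i)\Delta(z_i)+O(\|\Delta\|^2).$$

Lemmas 1 and 2 now yield (7), and also

$$b^\top Ub/n=\mathbb E[e^2(Jb)^2]+O(\varepsilon+\|\Delta\|)\|Jb\|^2.$$

This implies (6) by Assumptions 2 and 3.

Next, the function $(D_vJ)b-JAb$ lies in $\mathcal H$. By Lemma 1,

$$b^\top D_vs_i=\ell_i''\,(Jv)(z_i)(Jb)(z_i)+\ell_i'\,((D_vJ)b)(z_i)=(Ab)^\top s_i+O\big((\delta+\|Jv\|)\|Jb\|\big).$$

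Let $b_j$ be orthonormal eigenvectors of $U$, with eigenvalues $u_j$. Then

$$D_v\Psi=\sum_j\frac{\sum_i(b_j^\top s_i)(b_j^\top D_vs_i)}{\lambda^2+u_j}=\sum_j\frac{u_j\,b_j^\top Ab_j+O\big((\delta+\|Jv\|)\,n\|Jb_j\|^2\big)}{\lambda^2+u_j}.$$

By (6), $n\|Jb_j\|^2\le Cu_j$, and (8) follows. ∎

**Lemma 6.** *On each bounded set of weights, and for every sample,*

$$\|g-\nabla\Phi\|\le\frac Cn\operatorname{tr}P(I-P),\qquad\kappa\|\nabla\Psi\|\le C\sqrt{\frac{\operatorname{tr}P(I-P)}n}.\tag{9}$$

*If $\lambda\ge1$, then also $\nabla^2\Phi\preceq CI$.*

*Proof.* The perturbations $p_i=w_i-x$ satisfy

$$\sum_i\|p_i\|^2=\rho^2\operatorname{tr}P(I-P)\le\frac{\rho^2d}4,\qquad\kappa\nabla\Psi=\frac1n\sum_i\nabla^2f(x,\xi_i)p_i.$$

Taylor's formula and the Cauchy–Schwarz inequality give (9).

Let $S=(s_1,\dots,s_n)$ and $X=(\lambda^2I+SS^\top)^{-1}$, so that $\|XS\|_F\le\sqrt d/(2\lambda)$. Along a unit-speed line,

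$$\Psi''=\tfrac12\operatorname{tr}(XU'')-\tfrac12\|X^{1/2}U'X^{1/2}\|_F^2\le\frac{\|S'\|_F^2}{\lambda^2}+\|XS\|_F\|S''\|_F\le C\Big(\frac n{\lambda^2}+\frac{\sqrt n}\lambda\Big).$$

Thus $\kappa\Psi''\le C$. The Hessians of $f_n$ and $\Omega$ are bounded as well. ∎

## Appendix B. Proof of Theorems 1 and 2

### Proof of Theorem 1

**Choice of $\gamma$.** Let $F(x^*)=0$, and take $v$ from Lemma 3 with $\delta=1/4$. Sufficiently near $x^*$,

$$D_vF=\langle\Delta,Jv\rangle+O(\bar a\|\Delta\|^3)+D_v\Omega\ge\tfrac12\|\Delta\|^2+\Omega.$$

So every critical point of $F$ near $x^*$ is a zero of $F$. Since $\{F\le1\}$ is compact, there is $\gamma\in(0,1]$ such that these neighborhoods cover $\{F\le\gamma\}$. This choice does not involve $\rho$.

**Reduction to sequences.** The rest of the argument is deterministic. Take any sequence of sample sizes tending to infinity, any samples in $\mathcal A_n$, and any fixed points $x_n$ with $F(x_n)\le\gamma$. Pass to a subsequence with $x_n\to x^*$. By (9),

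$$\|\nabla\Phi(x_n)\|\le(\sqrt\lambda+C)/n=o(\kappa).\tag{10}$$

Lemma 2 and (9) then give $\nabla F(x^*)=0$, so $F(x^*)=0$. Define $r,Q,\zeta,Y$ from $x^*$. Unless stated otherwise, quantities below are evaluated at $x_n$.

**Step 1: the spectral gap.** Fix $\delta\le1/4$ and take $v,a,M,E$ from Lemma 3. By (3), $\langle\Delta,Jv\rangle\ge\frac34\|\Delta\|^2$ and $\|Jv\|\le(\bar a+1)\|\Delta\|$. Hence, for large $n$, (7) gives

$$D_vf_n\ge\tfrac12\|\Delta\|^2-C\bar a^2\varepsilon^2=\tfrac12\|\Delta\|^2-o(\kappa).$$

By (4), (8), $M\succeq Q$ and $P\succeq0$,

$$D_v\Psi\ge\operatorname{tr}(PQ)-C\delta,$$

with $C$ independent of $\delta$. Combining these bounds with $D_v\Omega\ge\Omega$ and (10), we obtain

$$\tfrac12\|\Delta\|^2+\Omega+\kappa\operatorname{tr}(PQ)\le C\delta\kappa+o(\kappa).$$

Since $\delta$ is arbitrary,

$$\|\Delta\|^2+\Omega=o(\kappa),\qquad\operatorname{tr}(PQ)\to0.\tag{11}$$

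The projector $Q$ has rank $d-r$, so the $d-r$ smallest eigenvalues of $P$ sum to at most $\operatorname{tr}(PQ)$. The $d-r$ smallest eigenvalues of $U$ are therefore $o(\lambda^2)$. By (6), the other $r$ are at least a constant multiple of $n$. Thus $r(x_n)=r$ for large $n$.

It follows that $\operatorname{tr}P\to r$ and $\operatorname{tr}P^2\to r$, so

$$\|P-(I-Q)\|_F^2=\operatorname{tr}P^2-2\operatorname{tr}P+2\operatorname{tr}(PQ)+r\to0.$$

Using (6) and (11) once more for the last bound below, we have

$$P\to P^*:=I-Q(x^*),\qquad\operatorname{tr}P(I-P)\to0,\qquad\zeta=o(\lambda/\sqrt n).\tag{12}$$

**Step 2: the error lies in a tangent space.** Let $\bar x$ be a point of $Y$ nearest to $x_n$. Lemma 4, (12) and (1) give some $c>0$ such that

$$\|x_n-\bar x\|=O(n^{-c}),\qquad\|\Delta-J(x_n)b\|=o(n^{-1/2}).$$

Here $J(x_n)b$ is the projection of $\Delta$ onto the range of $J(I-Q)$, and we may take $\|b\|\le C\|\Delta\|\le n^{-1/2+o(1)}$. Since $J$ is Lipschitz on $N$, replacing $J(x_n)$ by $J(\bar x)$ costs $o(n^{-1/2})$. Hence

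$$\operatorname{dist}(\Delta,T(\bar x))=o(n^{-1/2}).\tag{13}$$

**Step 3: the normal equations.** By (9) and (12), $\kappa\|\nabla\Psi\|=o(n^{-1/2})$. By (11), $\|\nabla\Omega\|\le C\Omega^{2/3}=o(n^{-1/2})$. So (10) gives $\|\nabla f_n\|=o(n^{-1/2})$. By (7), uniformly over unit vectors $v$,

$$\langle\Delta,J(x_n)v\rangle-\nu(J(x_n)v)=o(n^{-1/2}).$$

The difference $J(x_n)v-J(\bar x)v$ is an average of members of $\mathcal H$ of norm $O(n^{-c})$. Replacing $J(x_n)$ by $J(\bar x)$ therefore changes the left side by $O((\|\Delta\|+\varepsilon)n^{-c})=o(n^{-1/2})$.

The nonzero singular values of $J(\bar x)$ are bounded below. It follows that the projection of $\Delta$ onto $T(\bar x)$ is $\hat h_{T(\bar x)}+o(n^{-1/2})$. With (13),

$$\|\Delta-\hat h_{T(\bar x)}\|=o(n^{-1/2}).$$

**Step 4: uniformity.** Consider a sample in $\mathcal A_n$ and a fixed point $x$ with $F(x)\le\gamma$. Order the eigenvalues of $U(x)$ decreasingly, with $u_0=\infty$ and $u_{d+1}=0$. Put

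$$\mathcal R=\frac{u_{r(x)+1}}{\lambda^2}+\frac{\|\Delta\|^2+\Omega}\kappa+\inf_{\bar x}\Big(\|x-\bar x\|+\sqrt n\,\|\Delta-\hat h_{T(\bar x)}\|\Big),$$

where $\bar x$ ranges over representations of the teacher with $\dim T(\bar x)=r(x)$.

We have shown that every sequence of such samples and points has a subsequence along which $\mathcal R\to0$ and $u_{r(x)}/n$ is bounded away from zero. Hence $\sup\mathcal R\to0$ and $\liminf_n\inf u_{r(x)}/n>0$. This proves the theorem. It also shows that the first estimate in (11) is uniform. ∎

### Proof of Theorem 2

We have $\Phi\ge\Omega\ge0$, and $\kappa\Psi=O(\lambda\ln n/n)\to0$ on bounded sets. The algorithm never increases $\Phi$, so for large $n$ all iterates lie in $K$. On $\mathcal A_n$ they satisfy

$$F(x)\le F(x_0)+2\varepsilon+\kappa\Psi(x_0)\le\gamma.$$

The field $g$ is bounded on $K$, so all trial points lie in a fixed larger ball. On that ball, $\nabla^2\Phi\preceq LI$ for some $L$ independent of $n$.

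Before termination, $\|g\|>\sqrt\lambda/n$, so (9) gives $\|g-\nabla\Phi\|\le\frac12\|g\|$ for large $n$. For the current learning rate $\eta'$,

$$\Phi(x-\eta'g)\le\Phi(x)-\frac{\eta'}2\|g\|^2+\frac{L\eta'^2}2\|g\|^2.$$

The test in line 3 succeeds whenever $\eta'\le1/(2L)$. There are thus $O(1)$ rejections, and $\eta'\ge\min\{\eta,1/(4L)\}$ throughout. Each accepted step decreases $\Phi$ by at least $c\lambda/n^2$. Since $\Phi\ge0$ and $\Phi(x_0)\le C$, there are $O(n^2)$ accepted steps. ∎

## Appendix C. Proof of Theorem 3

**Lemma 7.** *For almost every $\theta$, every $x$ with $\phi(x,\cdot)=\psi(\theta,\cdot)$ satisfies $T(x)\supseteq T^\circ$.*

*Proof.* For each integer $m$, the set

$$\{(x,\theta):\|x\|,\|\theta\|\le m,\ \phi(x,\cdot)=\psi(\theta,\cdot)\}$$

is definable. By (F4), it is a finite union of $C^{d+p}$ manifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection $(x,\theta)\mapsto\theta$ on all these manifolds, for all $m$.

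For such a $\theta$, every $\theta'\in\mathbb R^p$ lifts to a tangent vector $(x',\theta')$ at $(x,\theta)$. Differentiating the identity $\phi=\psi$ gives $J(x)x'=D_{\theta'}\psi$. ∎

Fix such a $\theta$ and let $k=\dim T^\circ$. By Theorem 1 and Lemma 7, it suffices to show that the output is a fixed point with $F\le\gamma$ and $r(x)\le k$.

**Lemma 8.** *There is a constant $C_1$ such that the following holds on $\mathcal A_n$ for large $n$. If $x\in K$ satisfies*

$$\|\Delta(x)\|^2+\Omega(x)\le\kappa,\qquad\sigma_{k+1}^2(x)\le\lambda^2/n,\tag{14}$$

*with $\sigma_{d+1}=0$, then*

$$\Phi(x)\le f_n(x^\circ)+\kappa\Big(\frac k2\ln\frac n{\lambda^2}+C_1\Big).\tag{15}$$

*Every $x$ satisfying (15) has $F(x)\le\gamma/2$. If it is also a fixed point, then $r(x)\le k$.*

*Proof.* Assume (14). Taylor's formula and Lemmas 1 and 2 give

$$f_n(x)-f_n(x^\circ)\le\varepsilon\|\Delta\|+C\|\Delta\|^2\le C\kappa.$$

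By (6), $\Psi(x)\le\frac k2\ln(1+Cn/\lambda^2)+\frac d2\ln(1+C)$. These two bounds give (15).

Now assume (15). Then $x\in K$, and Lemma 2 gives $F(x)\le2\varepsilon+O(\kappa\ln n)\le\gamma/2$. If $x$ is a fixed point, convexity of $\ell$ and (11) give

$$f_n(x)-f_n(x^\circ)\ge-\nu(\Delta)\ge-\kappa.$$

Theorem 1(i) gives $\Psi(x)\ge\frac{r(x)}2\ln(cn/\lambda^2)$. Substituting into (15) yields $(r(x)-k)\ln(n/\lambda^2)\le C$. Hence $r(x)\le k$ for large $n$. ∎

**Completion of the proof.** We have $\ln n\le n_{j_0}\le2\ln n$, $n_j\le2n_{j+1}$ and $n_j\ge2^{j_0-j}(\ln n-1)$. By Lemma 2, the probability that some $\mathcal A_{n_j}$ fails is at most

$$\sum_{i\ge0}C\exp\Big(-c\sqrt{i\ln2+\ln(\ln n-1)}\Big)\to0.$$

Each random initial point lies within $1/n_{j_0}$ of $x^\circ$ with probability at least $c(\ln n)^{-d}$. With probability tending to one, one of the $n$ points does so. At that point $\Omega=0$, and $\|\Delta\|$ and $\sigma_{k+1}$ are $O(1/n_{j_0})$, so (14) holds at stage $j_0$. The selected point therefore satisfies (15) at that stage.

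Suppose that a stage starts from a point satisfying (15). By Lemma 8 and Theorem 2, it ends at a fixed point. This point still satisfies (15), because $\Phi$ does not increase, so its observed rank is at most $k$. By (11), Theorem 1(i) and (6), it satisfies (14) with both right sides multiplied by a factor that tends to zero uniformly over the stages.

Those right sides shrink by a factor of at most two from one stage to the next. So (14), and hence (15), holds at the start of the next stage. By induction, the output is a fixed point with $F\le\gamma$ and $r(x)\le k$. The total number of iterations is $\sum_jO(n_j^2)=O(n^2)$. ∎

## Appendix D. Proof of Theorem 4

Let $x_n\to x^*$ be a sequence as in Appendix B. In each case we prove two inclusions: $T(x^*)\subseteq T^\circ$, and $T(\bar x)\supseteq T^\circ$ for every representation $\bar x$ of the teacher. Since $\dim T(\bar x)=\dim T(x^*)$ in Appendix B, they give $T(\bar x)=T^\circ$. Uniformity follows as in Step 4.

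**Lemma 9.** *Let $\Lambda$ and $A$ be matrices such that, for $x$ near $x^*$,*

$$\|J(x)\Lambda x\|\le C\|\Delta(x)\|,\qquad D_{\Lambda x}J(x)=J(x)A,\qquad x^\top\Lambda x\ge0.$$

*Then $\operatorname{tr}(P^*A)\le0$.*

*Proof.* Take $v=\Lambda x_n$. By (7) and (11), $D_vf_n=o(\kappa)$. The last hypothesis gives $D_v\Omega\ge0$. By (8) and (12), $D_v\Psi\to\operatorname{tr}(P^*A)$. Since $D_v\Phi=o(\kappa)$ by (10), the claim follows. ∎

### Deep linear networks

Write $W_{>l}=W_H\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$, with empty products equal to $I$. Since $\mathcal Z$ spans the matrix space, we may identify $T(x)$ with the range of the derivative $\mathcal J$ of the product map. Varying $W_H$ and $W_1$ shows that $T(\bar x)\supseteq T^\circ$.

At $x^*$, let $X_l$ be the orthogonal projector onto $\ker W_{>l}$ for $1\le l\le H$, and put $X_0=0$. Note that $X_H=0$. Keeping these projectors fixed, define

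$$(\Lambda x)_l=X_lW_l-W_lX_{l-1}.$$

The flow $e^{t\Lambda}$ preserves the product, so $J(x)\Lambda x=0$ for all $x$. Differentiating this identity gives $D_{\Lambda x}J=JA$ with $A=-\Lambda$.

The operator $\Gamma=\mathcal J\mathcal J^\top$ acts on matrices by

$$\Gamma Z=\sum_lW_{>l}W_{>l}^\top\,Z\,W_{<l}^\top W_{<l}.$$

Along the flow from $x^*$, $W_{>l}$ is constant and $W_{<l}$ becomes $e^{tX_{l-1}}W_{<l}$. The derivative of $\Gamma$ at $t=0$ therefore satisfies

$$\langle Z,\Gamma'Z\rangle_F=2\sum_l\|W_{>l}^\top ZW_{<l}^\top X_{l-1}\|_F^2\ge0.\tag{16}$$

We claim that $\Gamma'=0$. This is clear if $\Lambda x^*=0$, so assume otherwise. At $x^*$, $W_l$ maps the range of $X_{l-1}$ into the range of $X_l$. Thus $(\Lambda x^*)_l=X_lW_l(I-X_{l-1})$, and $x^{*\top}\Lambda x^*=\|\Lambda x^*\|^2>0$. So Lemma 9 applies.

We have $\Gamma'=\mathcal J(A+A^\top)\mathcal J^\top$ and $P^*=\mathcal J^\top\Gamma^+\mathcal J$, where $\Gamma^+$ is the pseudoinverse. Hence $\operatorname{tr}(\Gamma^+\Gamma')=2\operatorname{tr}(P^*A)\le0$. Since $\Gamma'\succeq0$ and its range lies in that of $\Gamma$, the claim follows.

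Because $\Theta\ne0$, every $W_{>l}$ is nonzero, and (16) forces $X_{l-1}W_{<l}=0$. For $l\ge2$, this says that $W_{>l-1}$ is injective on the range of $W_{<l}$. Since $\Theta=W_{>l-1}W_{<l}$, the matrices $W_{<l}$ and $\Theta$ have the same row space.

The same argument for the transposed network shows that $W_{>1}$ and $\Theta$ have the same column space. Every matrix $W_{>l}ZW_{<l}$ therefore lies in $T^\circ$, which proves $T(x^*)\subseteq T^\circ$.

### Gated networks

Let $\mathcal D(\omega)$ be the span of the functions $z\mapsto\partial_\omega^\alpha\tanh(\omega^\top z)$ over all multi-indices $\alpha$. Then $\mathcal D(-\omega)=\mathcal D(\omega)$, and $\mathcal D(0)$ consists of polynomials.

**Lemma 10.** *If finitely many vectors $\omega_l$ are distinct up to sign, the sum of the spaces $\mathcal D(\omega_l)$ is direct.*

*Proof.* Suppose that $\sum_lh_l=0$ on $\mathcal Z$, with $0\ne h_l\in\mathcal D(\omega_l)$. By analyticity, the identity holds on $\mathbb R^q$. Choose $z_0$ such that all $h_l(z_0)\ne0$ and the numbers $\mu_l=|\omega_l^\top z_0|$ are distinct, with $\mu_l>0$ when $\omega_l\ne0$.

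For $\omega_l\neq0$ we can write $h_l(tz_0)=\sum_jp_{l,j}t^j\tanh^{(j)}(\mu_lt)$, where $p_l(t)=\sum_jp_{l,j}t^j$ is a nonzero polynomial. As $t\to\infty$,

$$h_l(tz_0)=p_l(0)-2p_l(-2t)e^{-2\mu_lt}+O(t^Ce^{-4\mu_lt}).$$

The total polynomial part of the sum must vanish. The term with the smallest positive $\mu_l$ then cannot cancel, a contradiction. ∎

At any representation $\bar x$, Lemma 10 shows that the units with $\omega_j=\pm\omega_l^\circ$ sum to the teacher's $l$-th unit. One of them has $a_jb_j\ne0$, and its partial derivatives span those of that teacher unit. Hence $T(\bar x)\supseteq T^\circ$.

Let $S$ be the set of units whose inner weight at $x^*$ differs from every $\pm\omega_l^\circ$, and let $\phi_S(x)$ be their total output. We claim that

$$\|\phi_S\|\le C\|\Delta\|\quad\text{near }x^*.$$

Otherwise, (F2) applied to $\{(x,t):t>0,\ \|\Delta\|<t\|\phi_S\|\}$ gives an analytic curve tending to $x^*$ on which $\|\Delta\|/\|\phi_S\|\to0$. Along this curve, the Taylor coefficients of $\phi_S$ lie in $\sum_{j\in S}\mathcal D(\omega_j^*)$, and those of $\Delta-\phi_S$ lie in $\sum_l\mathcal D(\omega_l^\circ)$. By Lemma 10, a coefficient of $\Delta$ vanishes only if the corresponding coefficient of $\phi_S$ does. Thus $\|\phi_S\|=O(\|\Delta\|)$ along the curve, a contradiction.

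Let $\Lambda$ be the coordinate projector onto $(a_j,b_j)_{j\in S}$. Then $J\Lambda x=2\phi_S$, $x^\top\Lambda x\ge0$ and $D_{\Lambda x}J=JA$. Here $A$ is diagonal, with entry $1$ on $a_j$ and $b_j$, entry $2$ on the coordinates of $\omega_j$, for $j\in S$, and zero elsewhere.

By Lemma 9, the diagonal of $P^*$ vanishes on all these coordinates. Their coordinate vectors therefore lie in $\ker J(x^*)$. The remaining columns of $J(x^*)$ lie in $T^\circ$, so $T(x^*)\subseteq T^\circ$. ∎

## Appendix E. Proof of Theorem 5 and Proposition 1

### Proof of Theorem 5

The map $x\mapsto\beta$, $\beta_j=(Ox)_j^3$, is a bijection. Let $\beta^\circ=(1,0,\dots,0)$ and $\Sigma=\frac1n\sum_iz_iz_i^\top$, and let $\hat\beta$ be the least-squares estimate. Then

$$2\mathcal E=\|\beta-\beta^\circ\|^2,\qquad f_n=\text{const}+\tfrac12\|\beta-\hat\beta\|_\Sigma^2,\qquad\sqrt n(\hat\beta-\beta^\circ)\xrightarrow{d}N(0,I).$$

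The matrix $\Sigma$ has unit diagonal and off-diagonal entries $O_P(n^{-1/2})$.

The gradients are $s_i=3\tau_iO^\top Dz_i$, where $D=\operatorname{diag}(|\beta_j|^{2/3})$ and $\tau_i=(\beta-\beta^\circ)^\top z_i-e_i$. For each fixed $M$, uniformly on $\|\beta-\beta^\circ\|\le M/\sqrt n$,

$$\frac1n\sum_i|\tau_i|=1+O_P(1/n),\qquad\frac1n\sum_i\tau_i^2z_iz_i^\top=\Sigma+O_P(1/n),$$

and $D_{jj}=O(n^{-1/3})$ for $j\ge2$. It follows that $U/n=9\beta_1^{4/3}\mathbf 1\mathbf 1^\top/d+O_P(n^{-2/3})$. Also $\|s_i\|=3|\tau_i|\|D\|_F$. In all three cases,

$$R=c_R\,\beta_1^{2/3}+O_P(n^{-2/3}),\qquad c_R\in\{3,3\sqrt d\}.\tag{17}$$

Now let $\beta$ be the minimizer, and work on the event $n\|\beta-\beta^\circ\|^2\le t$. Decreasing $\beta_1$ by $n^{-1/2}$ changes $f_n$ by $O_P(1/n)$. By (17), it decreases $R$ by $(\frac23c_R+o_P(1))n^{-1/2}$. Minimality therefore forces $\rho_n=O_P(n^{-1/2})$ on this event.

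Let $\beta'$ minimize $f_n$ subject to $\beta_1'=\beta_1$. Then $\beta_j'=\hat\beta_j+O_P(1/n)$ for $j\ge2$. By minimality and (17),

$$\tfrac12\|\beta-\beta'\|_\Sigma^2=f_n(\beta)-f_n(\beta')\le\rho_n\big(R(\beta')-R(\beta)\big)=o_P(1/n).$$

So on this event $n\sum_{j\ge2}\hat\beta_j^2\le t+o_P(1)$. The left side converges in distribution to $\chi^2_{d-1}$. ∎

### Proof of Proposition 1

Let $\mathcal Z$ be one point, let $y$ be a uniform sign, and take the square loss, $B=1$ and $\phi=\beta=x^H$ with $H\ge3$ odd. The teacher is $0$. Its only representation is $x=0$, and $T(0)=\{0\}$. Theorem 1(ii) would therefore require $\beta=o(n^{-1/2})$. With $\bar y$ the sample mean,

$$f_n=\text{const}+\tfrac12(\beta-\bar y)^2,\qquad U=nH^2|\beta|^{2-2/H}(1-2\bar y\beta+\beta^2).$$

Suppose first that $\lambda\ge n^c$ along a subsequence, and choose $H>1/c$. At $\beta=\bar y$,

$$\kappa\Psi\le\frac{\rho U}{2n\lambda}=O_P(n^{1/H-1-c})=o_P(1/n).$$

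Hence the global minimizer of $\Phi$ has $\beta=\bar y+o_P(n^{-1/2})$. It is a fixed point by (9), and it violates (ii).

Suppose next that $\lambda\le\lambda_0$ along a subsequence, and take $H=3$. The event $4\rho\lambda_0+1\le n\bar y^2\le4\rho\lambda_0+2$ has positive limiting probability. On it, for large $n$ and $\beta$ between $\bar y/2$ and $\bar y$,

$$0\le\beta\frac{d\Phi}{d\beta}-\beta(\beta-\bar y)\le\frac{\rho\lambda_0}n.$$

Thus $\beta\,d\Phi/d\beta$ is negative at $\bar y/2$ and nonnegative at $\bar y$, so $\Phi$ has a stationary point between them. There $U\ge cn^{1/3}$, and (9) gives $|g|\le C\lambda^2/(nU)\le\sqrt\lambda/n$. This fixed point has $|\beta|\ge1/(2\sqrt n)$, which violates (ii). In both cases $F\to0$ at the point constructed, so it is among those covered by Theorem 1. ∎
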